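# Significant Pattern Mining with Ordinal Utility: An Admissible Procedure under Independence and FWER Control for Overlapping Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPUR procedure of Tran, Fukuchi, Akimoto and Sakuma searches for the most preferred significant patterns under a partial order. It discards hypotheses that are dominated by a discovery and charges its significance budget for each of them. Its familywise error rate (FWER) theorem assumes independence between the p-values of true and false null hypotheses. We improve this theorem in two directions.

First, suppose that each true-null p-value is valid conditionally on the vector of false-null p-values. We show that no charge is needed if only undominated discoveries are reported. The resulting procedure is always at least as useful as SPUR in its continuous form, and as every valid step-down procedure of the same type. Over all super-uniform null distributions, no valid procedure uniformly improves its utility. It also controls the FWER for discrete p-values, where we show that SPUR with Tarone's trick does not.

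Second, we remove the independence assumption when confidence bounds on the power of the tests are available. We construct such bounds for the one-sided Fisher test with independent transactions or fixed margins. This gives finite-sample FWER control for arbitrarily overlapping patterns, with at least the utility of the Bonferroni correction, or of Tarone–Bonferroni when the margins are fixed.

## 1 Introduction

Statistically significant pattern mining (SSPM) looks for patterns associated with a class label while limiting the probability of a false discovery. Users often prefer some patterns to others. For example, once a cheap drug combination with mild side effects is known to work, a more expensive and more toxic combination is of little interest.

Tran et al. [1] formalized such preferences as a partial order and judged a set of discoveries by its maximal elements. Their procedure, SPUR, alternately rejects a hypothesis and discards the hypotheses below it. Their main theorem asserts FWER control under an independence assumption. Three problems remain.

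First, SPUR pays for what it discards, and a single marginal discovery can use up almost the whole budget. Simulations in [1] show that omitting the payment violates the FWER constraint. We show that the excess errors come entirely from rejections that are later superseded. These rejections have no utility, so they can be withheld.

Second, the proof in [1] treats null p-values as uniform, whereas the tests used in SSPM are discrete. With Tarone's trick, the FWER of SPUR can be arbitrarily close to one even for mutually independent p-values.

Third, independence excludes overlapping patterns. For Fisher's test it can fail even for disjoint patterns.

Our contributions are the following.

- We propose FRONT, which discards dominated hypotheses at no cost. It controls the FWER whenever true-null p-values, discrete or continuous, are valid given the false-null p-values (Theorem 6.1).
- We prove that FRONT is at least as useful as SPUR without Tarone's trick, and as any valid step-down repair of SPUR. For super-uniform p-values it is admissible among all nonrandomized procedures (Theorem 6.3). In a model with $m$ totally ordered hypotheses, it lowers the signal strength needed to reach the best pattern from $\ln m$ to $\ln\ln m$ (Theorem 7.1).
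- We propose C-FRONT, which controls the FWER under arbitrary dependence between p-values, given confidence bounds on power (Theorem 6.2). We supply these bounds for the one-sided Fisher test (Proposition 3.3).
- In a Gaussian example, we show that the evidence C-FRONT requires is optimal up to an additive constant among monotone procedures at least as useful as Bonferroni (Theorem 7.2).

Sections 2 and 3 cover earlier work and preliminaries, and Section 4 states the problem. Section 5 describes the methods, Section 6 gives their guarantees, and Section 7 analyzes two synthetic models. Section 8 concludes. Longer proofs are in the appendices.

## 2 Related Work

Tarone's testability argument [2] entered pattern mining through LAMP [3]. Corrections that use entire discrete null distributions are described in [4]. The closest work to ours is [1], and all comparisons refer to its 2020 version. We take from it the problem, the utility criterion, and the device of analyzing a run that rejects only false hypotheses. For continuous p-values, the thresholds of FRONT are those that [1] considers and finds invalid. What is new is that they become valid, and admissible, when only the maximal rejections are reported.

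Our monotonicity argument follows Holm [5] and the sequential rejection principle [6]. Those results protect every rejection and need no independence, but they do not release the level of a hypothesis merely because it is dominated. Our lower bounds use disjoint rejection events, as in optimality results for Holm's procedure [7]. Reporting only the outer nodes of a rejection set has been studied for the false discovery rate [8], where the filtering calls for a stricter threshold.

C-FRONT borrows its strategy from the locally simultaneous inference and the zoom correction of Zrnic and Fithian [9, 10]. The strategy is to correct over a deterministic set of relevant targets and to bound that set from the data. Here relevance is defined through the power of the tests of preferred patterns, and the selected set itself depends on the threshold being calibrated.

## 3 Preliminaries

### 3.1 Statistical association testing

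A dataset consists of transactions, each with a set of items and a binary label. We identify a pattern with its null hypothesis $h$. Its contingency table is $N_h=(a,b,c,d)$. Here $a$ and $b$ count the positive and negative transactions that contain the pattern, and $c$ and $d$ count the positive and negative transactions that do not.

The one-sided Fisher p-value is $p_h=\pi(N_h)$, where
$$\pi(a,b,c,d)=\sum_{j\ge a}\binom{a+b}{j}\binom{c+d}{a+c-j}\Big/\binom{a+b+c+d}{a+c}.$$
We extend $\pi$ to nonnegative real tables by rounding $a,d$ down and $b,c$ up.

### 3.2 Multiple testing

Let $H$ be a set of $m$ hypotheses, split into true nulls $T$ and false nulls $F$, and fix $\alpha\in(0,1)$. A procedure is a measurable, nonrandomized rule that reports a set $R\subseteq H$. Its FWER is $\Pr[R\cap T\ne\emptyset]$.

Each $h$ has a known, deterministic, nondecreasing function $G_h:[0,1]\to[0,1]$ with $G_h(1)=1$, which bounds its null distribution function. We write $G_U=\sum_{h\in U}G_h$. There are two main examples.

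- The **super-uniform bound** is $G_h(u)=u$.
- **Tarone's bound** is $G_h(u)=u\,\mathbf 1\{\psi(h)\le u\}$, where $\psi(h)$ is the smallest attainable p-value.

Fix a baseline threshold $\sigma_0$ with $G_H(\sigma_0)\le\alpha$. The rule $\{h:p_h\le\sigma_0\}$ includes the Bonferroni and Tarone–Bonferroni (T-Bonferroni) procedures.

### 3.3 Assumptions and the target problem classes

Our first method uses the following assumption.

**Assumption 3.1 (Conditional validity).** For every $h\in T$ and every $u$, almost surely
$$\Pr[p_h\le u\mid (p_f)_{f\in F}]\le G_h(u).$$

The true-null p-values may depend on each other arbitrarily. With $G_h(u)=u$, the assumption is weaker than the conditions used in the proof in [1], namely uniform null p-values that are independent of the vector of false-null p-values. The assumption in [1] is worded pairwise, but Proposition 4.1(b) shows that it has to be read jointly.

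Assumption 3.1 holds for independent studies. It also holds, given the item sets, when labels are independent and disjoint patterns are tested by binomial tests against a fixed rate.

For Fisher's test, disjointness does not give independence, contrary to an assertion in [1]. Take two i.i.d. transactions, or fixed margins with a single positive label. Then $p_h<1$ requires that $h$ cover the only positive transaction. For two disjoint patterns these events exclude each other, although both can have positive probability.

Our second method therefore makes no assumption on the joint distribution of the p-values. Let
$$\beta_h=\Pr[p_h>\sigma_0]$$
be the unknown probability that the baseline misses $h$.

**Assumption 3.2 (Marginal validity and power bounds).**

(i) For every $h\in T$ and every $u$, $\Pr[p_h\le u]\le G_h(u)$.

(ii) For every $h\in H$ and $v\in[0,1]$ there is a statistic $B_h(v)$, nonincreasing in $v$, with $\Pr[B_h(v)<\beta_h]\le v$.

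Part (i) is what the baseline already requires. For Fisher's test, it holds with the super-uniform bound when transactions are i.i.d. It holds with Tarone's bound when the margins are fixed and a true null means that $a$ is hypergeometric, as in [1].

To obtain part (ii), define the *weakened table*
$$(a,b,c,d)^{[s]}=\big((\sqrt a-s)_+^2,\ (\sqrt b+s)^2,\ (\sqrt c+s)^2,\ (\sqrt d-s)_+^2\big),\qquad s\ge0,$$
and let $s(v)=\sqrt{\ln(4/v)}$.

**Proposition 3.3.** *Suppose either that the transactions are independent, or that the item sets are fixed and the labels are independent Bernoulli variables conditioned on their sum (fixed margins). For any fixed family of patterns, overlapping or not, the one-sided Fisher test satisfies Assumption 3.2(ii) with $B_h(0)=1$ and, for $v>0$,*
$$B_h(v)=\min\Big\{1,\ \inf\big\{4e^{-s^2}: s\ge0,\ \pi\big(N_h^{[s(v)+s]}\big)\le\sigma_0\big\}\Big\}.$$

*Proof.* Appendix B.1. ∎

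## 4 Problem setting

### 4.1 Ordinal utility and the dominating subset

A strict partial order on $H$ is fixed in advance, and $f\succ h$ means that $f$ is preferred to $h$. Distinct patterns of equal utility are treated as incomparable, in SPUR as well as in our methods.

For $K\subseteq H$, the dominating subset $\mathrm{dom}(K)$ is the set of maximal elements of $K$. We also write
$${\downarrow}K=\{h:h\preceq k\text{ for some }k\in K\}.$$
A set $U$ is an *upper set* if $h\in U$ and $f\succ h$ imply $f\in U$.

### 4.2 Criterion for utility evaluation

A set $K$ is *at least as useful* as $K'$ if ${\downarrow}K\supseteq{\downarrow}K'$. This is the condition $D_u(K'\|K)=0$ of [1]. In particular, $K$ and $\mathrm{dom}(K)$ are equally useful. One procedure is at least as useful as another if this relation holds between their outputs on every input.

### 4.3 Existing approaches and their limitations

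A procedure is of *SPUR type* if it has the following form.

1. It starts with $H_1=H$.
2. At step $t$ it finds the hypothesis $h_t\in H_t$ with the smallest p-value $q_t$, breaking ties by a fixed ordering.
3. It compares $q_t$ with a threshold $\sigma_t$, which may be any function of $(h_i,q_i)_{i<t}$. If $q_t\le\sigma_t$, it rejects $h_t$ and sets $H_{t+1}=H_t\setminus{\downarrow}h_t$.
4. At the first failure, or when no candidate remains, it returns its rejections or their dominating subset.

Step 3 follows the prose of [1]. Read literally, the pseudocode there would also delete incomparable hypotheses, which would contradict the utility theorem of that paper.

SPUR starts from $\delta_1=\alpha$ and $q_0=0$. With $\kappa_t(\sigma)=\{h\in H_t:\psi(h)\le\sigma\}$, it uses
$$\sigma_t=\max\{\sigma:(\sigma-q_{t-1})|\kappa_t(\sigma)|\le\delta_t\},\qquad
\delta_{t+1}=\delta_t-\delta_t\frac{q_t-q_{t-1}}{\sigma_t-q_{t-1}}+q_t .$$
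We call the case $\psi\equiv0$ *continuous SPUR*. As shown in [1], it rejects at step $t$ exactly when
$$|H_t|\,q_t+\sum_{i<t}q_i\big(|H_i|-|H_{i+1}|-1\big)\le\alpha. \tag{1}$$
The sum is the charge for discarded hypotheses.

The next proposition limits what any improvement of SPUR can claim.

**Proposition 4.1.**

*(a) With Tarone's trick, the FWER of SPUR can be arbitrarily close to one for mutually independent p-values that satisfy Tarone's bound under the null. This remains true if only the dominating subset is reported.*

*(b) For each positive integer $r\le2/\alpha$ there is an order on $2r$ hypotheses with the following property. Every p-value procedure at least as useful as continuous SPUR has FWER at least $r\alpha/4$ under some law in which each true-null p-value is super-uniform and independent of each individual false-null p-value.*

*Proof.* Appendix B.2. ∎

By (a), the proper benchmarks are continuous SPUR and valid repairs of its discrete version. By (b), a general-purpose procedure that drops independence cannot also match SPUR on every input.

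## 5 Proposed methods

### 5.1 The first method: FRONT

> **Algorithm 1: FRONT**
>
> 1. Set $U\leftarrow H$.
> 2. While some $h\in U$ satisfies $G_U(p_h)\le\alpha$, pick such an $h$ and set $U\leftarrow U\setminus{\downarrow}h$.
> 3. Return $\mathrm{dom}(H\setminus U)$.

The output does not depend on the order of the picks (Lemma A.1), so one may always pick the smallest p-value. With the super-uniform bound, step 2 tests $|U|\,p_h\le\alpha$, which is (1) without the charge. Picks are provisional: a pick is reported only if no later pick dominates it.

### 5.2 The second method: C-FRONT

Fix a finite set $S\subseteq[0,1]$ of thresholds with least element $\sigma_0$. For the super-uniform bound we take $S=\{\alpha/k:1\le k\le m\}$.

For $\tau,\sigma\in S$, call $f$ *$(\tau,\sigma)$-certified* if
$$p_f\le\sigma_0\quad\text{and}\quad B_f(G_f(\tau))\le G_f(\sigma).$$
Let
$$\widehat L(\tau,\sigma)=\{h:\text{no }f\succ h\text{ is }(\tau,\sigma)\text{-certified}\}.$$

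> **Algorithm 2: C-FRONT**
>
> 1. Set $\tau\leftarrow\sigma_0$.
> 2. Repeat $\tau\leftarrow\max\{\sigma\in S: G_{\widehat L(\tau,\sigma)}(\sigma)\le\alpha\}$ until $\tau$ does not change.
> 3. Return $\mathrm{dom}\{h:p_h\le\tau\}$.

The maximum exists because $\sigma_0$ always qualifies. Raising $\tau$ can only add certified patterns. Hence the iterates are nondecreasing and the loop terminates.

For Fisher's test with the super-uniform bound, $f$ is certified whenever
$$\pi\big(N_f^{[s(\tau)+s(\sigma)]}\big)\le\sigma_0 .$$
This is one more Fisher test, applied to a weakened table.

### 5.3 An intuitive explanation

Consider the order
$$H=\{f,g,t_1,\dots,t_{m-2}\},\qquad f\succ t_i\ \text{ for all } i, \tag{2}$$
with no other relations. Suppose $p_f=\alpha/m<p_g$ and $p_{t_i}=1$ for all $i$. After rejecting $f$, continuous SPUR tests $g$ at level $2\alpha/m$. FRONT tests it at level $\alpha$, which is $m/2$ times larger.

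SPUR's charge covers the possibility that some $t_i$ had been rejected before $f$. FRONT would withdraw such a rejection on reaching $f$, so it does not need this protection.

Under dependence, $f$ might fail to be significant exactly when a true null $t_i$ is significant. C-FRONT therefore asks for evidence that $f$ is rarely missed. All errors below $f$ together have probability at most $\beta_f$, so one share of the budget can cover them.

## 6 Theoretical analysis

### 6.1 FWER guarantee

**Theorem 6.1 (FWER control without a charge).** *Under Assumption 3.1, FRONT has FWER at most $\alpha$ for every partial order.*

**Theorem 6.2 (FWER control without independence).** *Under Assumption 3.2, C-FRONT has FWER at most $\alpha$ for every partial order and every dependence among the statistics. In particular, this holds with the super-uniform bound for one-sided Fisher tests of arbitrarily overlapping patterns on i.i.d. transactions.*

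*Proof.* Appendix A. ∎

Both proofs compare the procedure with an ideal candidate set. For FRONT, this is the set left by a run that picks only false hypotheses. True hypotheses outside that set may be picked in the real run, but they cannot change where it ends.

For C-FRONT, the ideal set is defined from the unknown $\beta_h$. Each member of it can cause a failure in only one way, which depends on whether it is a true null, a false null with high power, or a false null with low power. This is why $\alpha$ need not be split between testing and certification.

### 6.2 Utility guarantee

Call a p-value procedure *valid* if its FWER is at most $\alpha$ for every $T\subseteq H$ and every law satisfying Assumption 3.1 with the given $G_h$.

**Theorem 6.3 (Optimality of FRONT).** *Fix any partial order.*

*(a) FRONT is at least as useful as the baseline $\{h:p_h\le\sigma_0\}$. If $G_h(u)\le u$ for all $h$ and $u$, it is also at least as useful as continuous SPUR and as Holm's procedure.*

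*(b) For any bounds $G_h$, FRONT is at least as useful as every valid procedure of SPUR type.*

*(c) Let $G_h(u)=u$. If a valid procedure $R$ of any form is at least as useful as FRONT, then $\mathrm{dom}(R(p))$ equals the output of FRONT for every $p\in[0,1]^H$.*

*Proof.* Appendix B.3. ∎

Part (b) shows that no other way of managing SPUR's budget can do better. The guarantee for C-FRONT is as follows.

**Proposition 6.4.** *C-FRONT is at least as useful as the baseline $\{h:p_h\le\sigma_0\}$. With the super-uniform bound, if $|\widehat L(\alpha/m,\alpha/k)|\le k$ for some $k\le m$, its output is at least as useful as $\{h:p_h\le\alpha/k\}$.*

*Proof.* The iterates start at $\sigma_0$ and never decrease. Under the stated condition, $\alpha/k$ qualifies in the first iteration. ∎

We do not claim that C-FRONT is always as useful as SPUR or Holm's procedure.

## 7 Comparison on synthetic models

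This section quantifies the gains analytically, using the super-uniform bound. We report no experiments.

### 7.1 A total order

Let $h_1\succ\dots\succ h_m$ all be false nulls. Let $p_{h_i}=\min\{1,\alpha E_i/\lambda\}$, where the $E_i$ are independent standard exponential variables. The parameter $\lambda=\lambda(m)>0$ is the signal strength.

**Theorem 7.1.** *Let $\lambda^*=\ln m$ for continuous SPUR and $\lambda^*=\ln\ln m$ for FRONT. Fix $\varepsilon\in(0,1)$. As $m\to\infty$, the probability that the procedure reports $h_1$ tends to one if $\lambda\ge(1+\varepsilon)\lambda^*$, and to zero if $\lambda\le(1-\varepsilon)\lambda^*$. For Holm's procedure it tends to zero whenever $\lambda=o(m)$.*

*Proof.* Appendix B.4. ∎

SPUR must afford the sum of about $\ln m$ costs, whereas FRONT must essentially afford only the largest. A fixed-sequence test would also do well in this model, but it has no guarantee relative to Bonferroni.

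### 7.2 Gaussian statistics with unknown dependence

Let $Z_h\sim\mathcal N(\mu_h,1)$ marginally, with an arbitrary joint distribution, and let $h$ be true when $\mu_h\le0$. Put $p_h=1-\Phi(Z_h)$ and $z(u)=\Phi^{-1}(1-u)$, and suppose $\alpha\le1/2$.

Since $\beta_h=\Phi(z(\sigma_0)-\mu_h)$, Assumption 3.2 holds with $B_h(v)=\Phi(z(\sigma_0)-Z_h+z(v))$. Thus $f$ is $(\tau,\sigma)$-certified exactly when
$$Z_f\ge z(\sigma_0)+z(\tau)+z(\sigma).$$
On the order (2), Proposition 6.4 shows that C-FRONT reports $g$ whenever
$$Z_g\ge z(\alpha/2)\quad\text{and}\quad Z_f\ge 2z(\alpha/m)+z(\alpha/2).$$

Call a procedure *monotone* if increasing coordinates of $Z$ never removes $f$ from its output. C-FRONT is monotone because its final threshold is nondecreasing in $Z$.

**Theorem 7.2.** *Consider the order (2) with $m\ge6$ and $\alpha\le1/2$. Let $R$ be monotone, be at least as useful as Bonferroni, and have FWER at most $\alpha$ throughout this model. If $R$ reports $g$ whenever $Z_g\ge z(\alpha/2)$ and $Z_f\ge\gamma$, then*
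$$\gamma>2z(3\alpha/m)+z(\alpha).$$

*Proof.* Appendix B.5. ∎

Both cutoffs grow like $2\sqrt{2\ln m}$. Their difference tends to $z(\alpha/2)-z(\alpha)$, which is about $0.32$ at $\alpha=0.05$.

## 8 Conclusion

When true-null p-values are valid given the false-null ones, dominated hypotheses can be discarded for free, provided that only the maximal discoveries are reported. The resulting procedure is the most useful valid procedure of SPUR type, and it is admissible for super-uniform p-values. Under arbitrary dependence, hypotheses can still be discarded below patterns whose power is certified, which covers overlapping patterns under the one-sided Fisher test. The constants in the Fisher certificate have not been optimized, and the optimality of C-FRONT beyond Theorem 7.2 remains open.

## Appendix A: Proofs of Theorems 6.1 and 6.2

### A.1 Proof of Theorem 6.1

Fix $p$ and $A\subseteq H$. Call an upper set $V$ *$A$-stable* if no $h\in V\cap A$ satisfies $G_V(p_h)\le\alpha$.

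**Lemma A.1.** *Run FRONT with picks restricted to $A$. Every candidate set of the run contains every $A$-stable upper set. The run therefore ends at the largest $A$-stable upper set, denoted $U_A(p)$, whatever the order of the picks.*

*Proof.* Each candidate set $U$ is an upper set, since its complement is a union of sets ${\downarrow}h$. Let $V$ be an $A$-stable upper set. Initially $V\subseteq U=H$.

Suppose $V\subseteq U$ and $h\in A$ is picked. Then $G_V(p_h)\le G_U(p_h)\le\alpha$, so $h\notin V$ by stability. Since $V$ is an upper set, $V\cap{\downarrow}h=\emptyset$. Hence $V\subseteq U\setminus{\downarrow}h$.

The final candidate set is $A$-stable by the stopping rule. ∎

Let $U^*=U_F(p)$, which is a function of $p_F=(p_f)_{f\in F}$. Define the event
$$\mathcal E=\{\text{some }h\in T\cap U^*\text{ has }G_{U^*}(p_h)\le\alpha\}.$$

*There is no error outside $\mathcal E$.* The set $U_H(p)$ is $F$-stable, so $U_H(p)\subseteq U^*$. Outside $\mathcal E$, the set $U^*$ is $H$-stable, so $U^*\subseteq U_H(p)$. FRONT then returns $\mathrm{dom}(H\setminus U^*)$.

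Now $H\setminus U^*={\downarrow}K$, where $K\subseteq F$ is the set of picks of a run restricted to $F$. The output is thus $\mathrm{dom}({\downarrow}K)\subseteq K\subseteq F$.

*The event $\mathcal E$ has probability at most $\alpha$.* Condition on $p_F$, using a regular conditional distribution. The bound in Assumption 3.1 holds almost surely for all $u$ at once. To see this, apply it at the rationals and at the countably many discontinuities of $G_h$, and use right-continuity elsewhere.

Given $p_F$, the set $J=\{u\in[0,1]:G_{U^*}(u)\le\alpha\}$ is fixed. If it is empty, $\mathcal E$ does not occur. Otherwise $J=\bigcup_n[0,u_n]$ for some nondecreasing sequence $u_n\in J$, and
$$\Pr[\mathcal E\mid p_F]\le\lim_n\sum_{h\in T\cap U^*}\Pr[p_h\le u_n\mid p_F]\le\lim_n G_{U^*}(u_n)\le\alpha .$$
Taking expectations completes the proof. ∎

### A.2 Proof of Theorem 6.2

Call $f$ *$\sigma$-strong* if $f\in F$ and $\beta_f\le G_f(\sigma)$. Define the deterministic upper sets
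$$L(\sigma)=\{h:\text{no }f\succ h\text{ is }\sigma\text{-strong}\},$$
which shrink as $\sigma$ grows. Put
$$\sigma^*=\max\{\sigma\in S:G_{L(\sigma)}(\sigma)\le\alpha\},\qquad L^*=L(\sigma^*).$$
The maximum exists because $\sigma_0$ qualifies. Assign one bad event to each $h\in L^*$:

| Type of $h$ | Bad event |
|---|---|
| true null | $p_h\le\sigma^*$ |
| $\sigma^*$-strong | $p_h>\sigma_0$ |
| false null, not $\sigma^*$-strong | $B_h(G_h(\sigma^*))<\beta_h$ |

Each bad event has probability at most $G_h(\sigma^*)$. This follows from Assumption 3.2(i), the definition of strength, and Assumption 3.2(ii), respectively. Their union has probability at most $G_{L^*}(\sigma^*)\le\alpha$. Suppose that none of them occurs.

*Step 1: every iterate satisfies $\tau\le\sigma^*$.* This holds initially. Assume $\tau\le\sigma^*$ and take $\sigma\in S$ with $\sigma>\sigma^*$. We claim that $L(\sigma)\subseteq\widehat L(\tau,\sigma)$.

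Let $h\in L(\sigma)$ and $f\succ h$. Then $f$ is not $\sigma$-strong, and hence not $\sigma^*$-strong. Also $f\in L(\sigma)\subseteq L^*$, because $L(\sigma)$ is an upper set. If $f\in T$, then $p_f>\sigma^*\ge\sigma_0$. If $f\in F$, then
$$B_f(G_f(\tau))\ge B_f(G_f(\sigma^*))\ge\beta_f>G_f(\sigma).$$
In both cases $f$ is not $(\tau,\sigma)$-certified, which proves the claim.

By the claim and the maximality of $\sigma^*$,
$$G_{\widehat L(\tau,\sigma)}(\sigma)\ge G_{L(\sigma)}(\sigma)>\alpha .$$
So no $\sigma>\sigma^*$ qualifies, and the next iterate is at most $\sigma^*$.

*Step 2: no true null is reported.* Let $\tau$ be the final threshold, and let $h\in T$ have $p_h\le\tau$. Then $p_h\le\sigma^*$, so $h\notin L^*$.

Choose $f$ maximal among the $\sigma^*$-strong hypotheses above $h$. By maximality and transitivity, $f\in L^*$. Therefore $p_f\le\sigma_0\le\tau$, and $h$ is not maximal in $\{g:p_g\le\tau\}$. ∎

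## Appendix B: Other proofs

### B.1 Proof of Proposition 3.3

Write $(a,b,c,d)\sqsubseteq(a',b',c',d')$ if $a\le a'$, $b\ge b'$, $c\ge c'$ and $d\le d'$. The map $W\mapsto W^{[s]}$ preserves this order. It also satisfies $W^{[s]}\sqsubseteq W$ and $(W^{[s]})^{[t]}=W^{[s+t]}$.

*Monotonicity of Fisher's p-value.* We use Altham's representation [11], whose derivation is short. For an integer table, give independent uniform scores to a first group of $a+b$ units and a second group of $c+d$ units. Then $\pi(a,b,c,d)$ is the probability that at least $a$ of the $a+c$ smallest scores belong to the first group. This happens exactly when the $a$-th smallest score of the first group is below the $(c+1)$-th smallest score of the second. Hence
$$\pi(a,b,c,d)=\Pr[X<Y],\qquad X\sim\mathrm{Beta}(a,b+1),\quad Y\sim\mathrm{Beta}(c+1,d).$$
Here $X$ and $Y$ are independent, with $X=0$ if $a=0$ and $Y=1$ if $d=0$.

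A beta law increases stochastically in its first parameter and decreases in its second. Our rounding preserves $\sqsubseteq$. So for all real tables,
$$W\sqsubseteq W'\ \Longrightarrow\ \pi(W)\ge\pi(W'). \tag{3}$$
Since $s(v)$ decreases in $v$, it follows that $B_h(v)$ is nonincreasing in $v$.

*Concentration.* Let $C$ be a cell count with mean $\nu$. For independent transactions, $C$ is a sum of independent indicators. For fixed margins, it is a sum of labels, or of their complements, over a fixed set. Independent Bernoulli variables conditioned on their sum are negatively associated [12, 13], so the moment generating function of such a sum is at most the product of the marginal ones. In both models,
$$\mathrm E\,e^{\theta C}\le\exp\big(\nu(e^\theta-1)\big)\quad\text{for all real }\theta .$$

For $\nu>0$, Chernoff's method bounds the upper tail at $x\ge\nu$, and the lower tail at $0\le x\le\nu$, by $\exp\{-(x\ln(x/\nu)-x+\nu)\}$. The inequality $\ln y\ge1-1/y$ at $y=\sqrt{x/\nu}$ gives
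$$x\ln(x/\nu)-x+\nu\ge(\sqrt x-\sqrt\nu)^2,$$
which extends to $x=0$ by continuity. We obtain bounds of Okamoto's type [14]:
$$\Pr[\sqrt C>\sqrt\nu+s]\le e^{-s^2},\qquad \Pr[\sqrt C<\sqrt\nu-s]\le e^{-s^2}.$$
They hold trivially when $\nu=0$. Let $\Lambda=\mathrm E N_h$. A union bound over the four cells gives
$$\Pr[\Lambda^{[s]}\sqsubseteq N_h]\ge1-4e^{-s^2},\qquad \Pr[N_h^{[s]}\sqsubseteq\Lambda]\ge1-4e^{-s^2}. \tag{4}$$

*The confidence bound.* The case $v=0$ is trivial. For $v>0$, the second part of (4) gives $N_h^{[s(v)]}\sqsubseteq\Lambda$ with probability at least $1-v$.

On this event, take any $s\ge0$ with $\pi(N_h^{[s(v)+s]})\le\sigma_0$. Since $N_h^{[s(v)+s]}\sqsubseteq\Lambda^{[s]}$, (3) yields $\pi(\Lambda^{[s]})\le\sigma_0$. This is a deterministic property of $s$. By (3) and the first part of (4), every $s$ with this property satisfies $\beta_h\le4e^{-s^2}$. Taking the infimum gives $\beta_h\le B_h(v)$ on the event. ∎

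### B.2 Proof of Proposition 4.1

**(a)** Take the chain $t_1\succ\dots\succ t_n\succ f$ with $F=\{f\}$ and $p_f=\psi(f)=\alpha$. Let $w=\alpha(1+1/n)$, with $n$ large enough that $w<1$. Let the $p_{t_i}$ be independent, equal to $w$ with probability $w$ and to $1$ otherwise. Thus $\psi(t_i)=w$.

SPUR has $\sigma_1=\alpha$, rejects $f$, and obtains $\delta_2=\alpha$. Since $(w-\alpha)n=\alpha$, we have $\sigma_2\ge w$. SPUR therefore rejects some $t_i$ with probability $1-(1-w)^n$, which tends to one. On that event the dominating subset also consists of a true null.

The step in [1] that fails here is the bound $\Pr[x<p_h\le y]\le y-x$, which need not hold for discrete p-values.

**(b)** Let the only relations be $f_i\succ t_i$ for $1\le i\le r$. Suppose the procedure reports some $h$ at an input $x$ with $x_h=1$. Then the constant law $p=x$ with $T=\{h\}$ gives FWER one. We may therefore assume that this never happens.

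Let $T=\{t_1,\dots,t_r\}$. Take $\xi$ uniform on $[0,1)$ and set
$$p_{t_i}=\big(\xi-(i-1)\alpha/2\big)\bmod1.$$
The events $\{p_{t_i}<\alpha/2\}$ are disjoint. Let $I$ be the index of the one that occurs, with $I=1$ if none does.

Let $C\in\{0,1\}$ be an independent fair coin. Set $p_{f_I}=C$ and $p_{f_j}=1-C$ for $j\ne I$. Each $p_{f_j}$ is a fair coin given $\xi$, so it is independent of $\xi$.

The event $\{C=1,\ p_{t_I}<\alpha/2\}$ has probability $r\alpha/4$. On it, almost surely, continuous SPUR first rejects every $f_j$ with $j\ne I$ at zero charge. It then rejects $t_I$ from the candidate set $\{f_I,t_I\}$. The given procedure must report $t_I$ or $f_I$. Since $p_{f_I}=1$, it reports $t_I$. ∎

### B.3 Proof of Theorem 6.3

The output of FRONT has downward closure $H\setminus U_H(p)$. So FRONT is at least as useful as a set $K$ exactly when $K\cap U_H(p)=\emptyset$.

**(a)** Write $U=U_H(p)$. If $p_h\le\sigma_0$, then $G_U(p_h)\le G_H(\sigma_0)\le\alpha$, so $h\notin U$ by stability.

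Now let $G_h(u)\le u$. By (1), each rejection of continuous SPUR satisfies $G_{H_t}(q_t)\le|H_t|q_t\le\alpha$. Its run is thus the beginning of a run of FRONT, and Lemma A.1 applies.

Holm's procedure removes $h$ from its remaining set $V$ only if $|V|p_h\le\alpha$. If $U\subseteq V$, this gives $G_U(p_h)\le\alpha$, so $h\notin U$. By induction, Holm's procedure rejects nothing in $U$.

**(b)** By Lemma A.1, it suffices to show that every rejection of a valid SPUR-type procedure satisfies $G_{H_t}(q_t)\le\alpha$. Suppose that on some input $x$ this first fails at step $t$. Put $U=H_t$ and $u=q_t$.

The sequence $q_i$ is nondecreasing. If $t>1$, then $q_{t-1}<u$, since equality would give $G_U(u)\le G_{H_{t-1}}(q_{t-1})\le\alpha$.

Let $T=U$, and fix $p_h=x_h$ outside $U$. Choose events $A_h$, $h\in U$, with probabilities $G_h(u)$ and with union of probability $\min\{1,G_U(u)\}>\alpha$. Consecutive arcs on a circle of length one provide such events. Set $p_h=u$ on $A_h$ and $p_h=1$ elsewhere. Assumption 3.1 holds.

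All coordinates in $U$ are at least $u$, under both $x$ and $p$, so the first $t-1$ steps are unchanged. On $\bigcup_hA_h$, step $t$ rejects a member of $U$. Since $U$ is an upper set, the dominating subset of the final rejections also meets $U=T$. The FWER exceeds $\alpha$, a contradiction.

**(c)** Fix an input $x$ and let $U=U_H(x)$. By hypothesis ${\downarrow}R(x)\supseteq H\setminus U$. It suffices to prove $R(x)\cap U=\emptyset$, since then ${\downarrow}R(x)=H\setminus U$.

Suppose instead that $R(x)$ meets $U$, and let $k=|U|$. Stability gives $x_h>\alpha/k$ for all $h\in U$, so
$$\eta=\min\Big\{1-\alpha,\ \min_{h\in U}x_h-\alpha/k\Big\}>0 .$$
Let $T=U$ and fix $p_h=x_h$ outside $U$. Draw the coordinates in $U$ as follows.

- For each $h\in U$, with probability $\alpha/k$, set $p_h=\alpha/k$ and set the other coordinates to $1$.
- With probability $\eta$, set $p=x$.
- With the remaining probability, set all coordinates to $1$.

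For $h\in U$, the distribution function of $p_h$ is $0$ below $\alpha/k$. It equals $\alpha/k$ on $[\alpha/k,x_h)$ and $\alpha/k+\eta\le x_h$ on $[x_h,1)$. So Assumption 3.1 holds.

The picks that FRONT makes on $x$ lie outside $U$. They can therefore be repeated on every such $p$, leaving the candidate set $U$. In the first case FRONT can then pick $h$. Hence $R(p)$ contains some $g\succeq h$, and $g\in U=T$ because $U$ is an upper set. In the second case $R(p)=R(x)$ meets $T$.

The FWER of $R$ is thus at least $\alpha+\eta$, a contradiction. ∎

### B.4 Proof of Theorem 7.1

Set $K_1=m$ and $M_0=0$. Let $M_t=\min_{i\le K_t}E_i$ be attained at $J_t$, and put $K_{t+1}=J_t-1$. Let $D$ be the step at which $J_D=1$. Both SPUR and FRONT, the latter picking the smallest p-value, examine $h_{J_1},h_{J_2},\dots$ until they stop. The truncation of p-values at $1$ has no effect, because neither procedure picks a p-value above $\alpha$.

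The $J_t$ are the lower record times of $E_1,\dots,E_m$. Record indicators are independent with means $1/j$, so $D/\ln m\to1$ in probability.

Put $\xi_t=K_t(M_t-M_{t-1})$. Given the first $t$ steps, the variables $E_i-M_t$ with $i\le K_{t+1}$ are independent standard exponentials, by memorylessness. The value and the location of their minimum are independent. Hence, given the whole sequence $(J_t)$, the variables $\xi_1,\dots,\xi_D$ are independent standard exponentials. It follows that, in probability,
$$\frac{\sum_{t\le D}\xi_t}{\ln m}\to1,\qquad\frac{\max_{t\le D}\xi_t}{\ln\ln m}\to1. \tag{5}$$

*SPUR.* By (1) and summation by parts, SPUR reports $h_1$ exactly when
$$\max_{t\le D}\Big(\sum_{i\le t}\xi_i-\sum_{i<t}M_i\Big)\le\lambda .$$
Index $j$ is a record with probability $1/j$, independently of $\min_{i\le j}E_i$, which has mean $1/j$. So $\mathrm E\sum_tM_t=\sum_{j\le m}j^{-2}<2$. By (5), the displayed maximum is $(1+o_P(1))\ln m$.

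*FRONT.* It reports $h_1$ exactly when $Q=\max_{t\le D}K_tM_t\le\lambda$. We have $Q\ge\max_t\xi_t$.

For an upper bound we use geometric blocks, as in laws of the iterated logarithm for minima [15]. Fix $\rho>1$ and split $\{1,\dots,m\}$ by the intervals $[\rho^j,\rho^{j+1})$. There are at most $1+\log_\rho m$ nonempty blocks. If $\ell$ is the least integer in the block containing $k$, then
$$k\min_{i\le k}E_i\le\rho\,\ell\min_{i\le \ell}E_i,$$
and $\ell\min_{i\le\ell}E_i$ is standard exponential. Therefore
$$\Pr[Q>\rho^2\ln\ln m]\le(1+\log_\rho m)(\ln m)^{-\rho}\to0 .$$
Since $\rho>1$ is arbitrary, this and (5) give $Q=(1+o_P(1))\ln\ln m$.

*Holm.* Its first $\lceil m/2\rceil$ thresholds are at most $2\alpha/m$. It can thus report $h_1$ only if $p_{h_1}\le2\alpha/m$, or if at least $m/2$ p-values are that small. For $m\ge2$, each p-value is that small with probability at most $2\lambda/m$. By Markov's inequality the total probability is at most $6\lambda/m$, which tends to zero. ∎

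### B.5 Proof of Theorem 7.2

Put $c_0=z(\alpha/m)$ and $c_1=z(3\alpha/m)$.

We construct joint laws by requiring each coordinate to lie in specified disjoint intervals on specified disjoint events. This is possible whenever each interval has at least as much normal probability as its event. On each such event, draw the coordinate from its normal law conditioned on the interval. Elsewhere, draw it from the normalized remaining mass.

*Step 1: if $x_h<c_1$ for all $h$ other than one $t_i$, then $f\notin R(x)$.* Suppose otherwise. Let $\mu_h=0$ for $h\ne t_i$, and let $\mu_{t_i}$ be large. Take the following disjoint events.

- For each $h\ne t_i$, an event $A_h$ of probability $\alpha/m$ on which $Z_h\ge c_0$.
- An event $A_0$ of probability $2\alpha/m$ on which $c_1\le Z_h<c_0$ for all $h\ne t_i$.

On $A_h$, Bonferroni rejects $h$, so $R$ contains $h$ or $f$. Both are true nulls. On $A_0\cap\{Z_{t_i}\ge x_{t_i}\}$, monotonicity gives $f\in R$. Hence the FWER is at least
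$$\frac{(m+1)\alpha}{m}-\Phi(x_{t_i}-\mu_{t_i}).$$
This exceeds $\alpha$ for large $\mu_{t_i}$, a contradiction.

*Step 2.* Suppose $\gamma\le2c_1+z(\alpha)$. Let $\mu_f=c_1+z(\alpha)$, and let all other means be zero. Then $\Pr[Z_f<c_1]=\alpha$, and $\Pr[Z_h<c_1]=1-3\alpha/m\ge\alpha$ for $h\ne f$. We may therefore take the following disjoint events.

- For each $i\le m-2$, an event $A_i$ of probability $\alpha/m$ on which $Z_{t_i}\ge c_0$ and every other coordinate is below $c_1$.
- An event $A_0$ of probability $3\alpha/m$ on which $Z_f\ge\mu_f+c_1$ and $Z_g\ge c_1$.

On $A_i$, the output contains $t_i$ or $f$, and Step 1 excludes $f$. On $A_0$ we have $Z_f\ge\gamma$, and $Z_g\ge z(\alpha/2)$ because $m\ge6$. So $g$ is reported.

Every one of these events produces an error. The FWER is therefore at least $(m+1)\alpha/m>\alpha$, a contradiction. ∎
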